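\documentclass{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tv}[2]{D_{TV}(#1,#2)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Price of a Universal Reverse Pinsker Inequality for Several Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under total variation and likelihood ratio constraints, one pair of distributions maximizes all $f$-divergences. We determine the loss incurred when one $k$-tuple must bound all $f$-dissimilarities of $k$ distributions at pairwise distance at most $\delta$. With a common finite bound on the likelihood ratios and $\delta$ small enough, the least loss factor is exactly $2^{k-2}$. With no such bound, it is asymptotic to $k/\log k$ if $\limsup k\delta<1$, and of order $k$ if $k\delta$ has a finite limit above $1$.
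\end{abstract}

\section{Introduction}

A reverse Pinsker inequality bounds an $f$-divergence from above by means of the total variation distance and the range of the likelihood ratio \cite{Sason2016}. Binette \cite{Binette2019} found the best such inequality for every $f$; see also the mean absolute deviation bound of \cite{BenTal1972}, and \cite{Hirche2024,Lanier2025} for quantum versions. His bound cannot be lowered. It also has the stronger property that a single ternary pair attains it for all $f$ at once. This note shows how far that property extends to $k$ distributions and their $f$-dissimilarities \cite{Gyorfi1978,Duchi2018}, which include mutual information and, up to sign and an additive constant, all Bayes risks.

We look for one tuple whose $f$-dissimilarities bound those of every tuple with pairwise distances at most $\delta$ and likelihood ratios at most $M$, and ask how far apart its own members must be. For $k=2$ the answer is $\delta$. If the bounding tuple obeys the same finite $M$, Theorem~\ref{thm:same} gives exactly $2^{k-2}\delta$ whenever such a tuple exists. If it is allowed a fixed larger ratio, the factor is still exponential in $k$, and Theorem~\ref{thm:capacity} identifies the exponent as a channel capacity. If likelihood ratios are unconstrained, Theorem~\ref{thm:free} gives $(1+o(1))k\delta/\log k$ when $\limsup k\delta<1$, and a change of regime at $k\delta=1$.

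That three hypotheses behave differently from two is known qualitatively: Blackwell's order is then no longer a lattice \cite{Bertschinger2014}. The only earlier estimate we know for our problem with $k\geq3$ comes from Doeblin's minorization (see \cite{Makur2024}), which shows that an erasure channel with distances $\min\{1,(k-1)\delta\}$ is a bounding tuple. Theorem~\ref{thm:free} shows that this is too large by a factor asymptotic to $\log k$ when $\limsup k\delta<1$. For mutual information alone, an erasure channel with distances $\delta$ suffices \cite{Polyanskiy2017}, and domination by symmetric channels is studied in \cite{Makur2018}. Our starting point combines the staircase mechanisms of Kairouz, Oh and Viswanath \cite{Kairouz2016} with the cut decomposition of $\ell_1$ metrics \cite{Deza1997}. Ghazi and Issa \cite{Ghazi2024} previously studied private mechanisms under an added total variation constraint.

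Section~\ref{sec:results} states the results, Section~\ref{sec:examples} works out some special cases, and Section~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:results}

Let $k\geq2$ and $[k]=\{1,\dots,k\}$. Write $\one_S\in\mathbb R^k$ for the indicator vector of $S\subseteq[k]$, and $\one=\one_{[k]}$. Logarithms are natural and $0\cdot\infty=0$.

Call $f:[0,\infty)^k\to(-\infty,\infty]$ \emph{admissible} if it is convex, lower semicontinuous and positively homogeneous, with $f(0)=f(\one)=0$. If $\bP=(P_1,\dots,P_k)$ is a tuple of probability measures with densities $p_i$ relative to a measure $\mu$, its $f$-dissimilarity is
\begin{equation}
D_f(\bP)=\int f(p_1,\dots,p_k)\,d\mu\geq0 .
\end{equation}
Applying the same Markov kernel to all the $P_i$ cannot increase $D_f$. The choice $f(x)=(x_i-x_j)_+$ gives the total variation distance $\tv{P_i}{P_j}$.

For $0<\delta\leq1$ and $1<M\leq\infty$, let $\cA_k(\delta,M)$ be the class of tuples, on arbitrary measurable spaces, such that
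\begin{equation}
\tv{P_i}{P_j}\leq\delta,\quad P_i\leq MP_j\quad\text{for all }i,j.
\end{equation}
The second condition is void if $M=\infty$. Let $\cS$ be the family of nonempty proper subsets of $[k]$ and put
\begin{equation}
v_S=h\one+\one_S,\qquad h=\frac1{M-1},
\end{equation}
with $h=0$ if $M=\infty$. For each fixed $f$, the optimal reverse Pinsker bound is the value of a linear program.

\begin{proposition}\label{prop:lp}
Let $(\delta_{ij})$ be a symmetric matrix and let $f$ be admissible. Consider the tuples with $P_i\leq MP_j$ and $\tv{P_i}{P_j}=\delta_{ij}$ for all $i\neq j$. If there are any, then over these tuples
\begin{equation}
\max_{\bP}D_f(\bP)=\max_c\sum_{S\in\cS}c_Sf(v_S),
\end{equation}
where $c\in[0,\infty)^{\cS}$ is subject to
\begin{equation}\label{eq:lp}
\sum_{S\ni i,\,S\not\ni j}c_S=\delta_{ij}\ \ (i\ne j),\qquad \sum_{S\in\cS}c_Sv_S\leq\one .
\end{equation}
\end{proposition}

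\begin{remark}
Take $k=2$, $M<\infty$, $m=1/M$ and $f(x)=x_2\,g(x_1/x_2)$. Then \eqref{eq:lp} has at most one solution, and the value is
\[
\delta_{12}\left(\frac{g(m)}{1-m}+\frac{g(M)}{M-1}\right),
\]
as in Theorem 1 of \cite{Binette2019}. For $k\geq3$ the optimal $c$ may depend on $f$.
\end{remark}

Call a tuple $\bU$ \emph{universal} for $\cA_k(\delta,M)$ if
\begin{equation}\label{eq:universal}
D_f(\bP)\leq D_f(\bU)
\end{equation}
for every $\bP\in\cA_k(\delta,M)$ and every admissible $f$. This says that $\bU$ dominates the whole class in Blackwell's order \cite{Blackwell1953}. For $M'\geq M$, let $\Delta_k(\delta,M,M')$ be the infimum of those $\delta'\in(0,1]$ for which $\cA_k(\delta',M')$ contains such a $\bU$. It is $\infty$ if there is none.

\begin{remark}
For $M'=M$, the ratio $\Delta_k/\delta$ measures the loss in \eqref{eq:universal}. Let $\delta'\geq\delta$ be the largest pairwise distance of $\bU\in\cA_k(1,M)$. Erasing the observation with probability $1-\delta/\delta'$ turns $\bU$ into a member of $\cA_k(\delta,M)$ and multiplies each $D_f$ by $\delta/\delta'$. So $D_f(\bU)$ exceeds the optimal bound by a factor of at most $\delta'/\delta$. The factor is attained by some $f(x)=(x_i-x_j)_+$.
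\end{remark}

\begin{theorem}\label{thm:same}
Let $1<M<\infty$ and $0<\delta\leq\frac{M-1}{M+1}$. Then
\begin{equation}
\Delta_k(\delta,M,M)=2^{k-2}\delta
\end{equation}
if $(2^{k-1}-1)\delta\leq\frac{M-1}{M+1}$, and $\Delta_k(\delta,M,M)=\infty$ otherwise. In the first case an optimal universal tuple gives the inequality
\begin{equation}\label{eq:linear}
D_f(\bP)\leq\delta\sum_{S\in\cS}f(v_S).
\end{equation}
\end{theorem}

The exponential loss remains when the constraint on $\bU$ is relaxed. For $b=(b_0,b_1)\in[0,1]^2$, let $C(b)$ be the capacity of the binary channel that outputs $1$ with probability $b_x$ on input $x\in\{0,1\}$. For $1<M\leq M'<\infty$ define
\begin{equation}\label{eq:E}
E(M,M')=\min\left\{C(b):\frac{1+(M'-1)b_1}{1+(M'-1)b_0}\geq M\right\}.
\end{equation}
The feasible set is compact and convex. It contains $(0,1)$ and misses the diagonal, so $0<E(M,M')\leq\log2$.

\begin{theorem}\label{thm:capacity}
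Fix $1<M\leq M'<\infty$ and $\varepsilon>0$, and let $E=E(M,M')$. For all sufficiently large $k$,
\begin{align*}
\Delta_k(\delta,M,M')&\geq e^{k(E-\varepsilon)}\delta&&\text{if }\ 0<\delta\leq\tfrac{M-1}{M+1},\\
\Delta_k(\delta,M,M')&\leq e^{k(E+\varepsilon)}\delta&&\text{if }\ 0<\delta\leq e^{-k(E+\varepsilon)}.
\end{align*}
\end{theorem}

The last theorem leaves the likelihood ratios of $\bU$ free. Its first two parts concern the $k$-distribution form of Corollary~3 in \cite{Binette2019}, where only total variation is constrained.

\begin{theorem}\label{thm:free}
Let $k\to\infty$ and $\delta=\delta_k\in(0,1]$.

(i) If $\limsup k\delta<1$, then
\begin{equation}
\Delta_k(\delta,\infty,\infty)=(1+o(1))\frac{k\delta}{\log k}.
\end{equation}

(ii) If $k\delta\to t\in[1,\infty]$, then $\Delta_k(\delta,\infty,\infty)\to1-1/t$.

(iii) If $\limsup k\delta<1$ and $M\in(1,\infty)$ is fixed, then for large $k$,
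\[
\frac{(1-1/M)^2}{120}\,\frac{k\delta}{\log k}\leq\Delta_k(\delta,M,\infty)\leq(1+o(1))\frac{k\delta}{\log k}.
\]
\end{theorem}

\begin{remark}
Apart from rarely revealing the true index, the tuples that achieve (i) and (ii) rule out each false index independently at random. In (i) the elimination probability is itself random. We do not determine the sharp constant in (iii).
\end{remark}

\section{Examples}\label{sec:examples}

Write $\av{x}_S$ for the average of the coordinates of $x$ in $S$, and $\av x=\av x_{[k]}$. The functions
\[
f_+(x)=\max_ix_i-\av x,\qquad f_-(x)=\av x-\min_ix_i
\]
are admissible. Under a uniform prior, the best probability of identifying the true index is $(1+D_{f_+})/k$. The smallest probability of error when naming a false index is $(1-D_{f_-})/k$.

\subsection{Three distributions}
Let $g_1=(\delta_{12}+\delta_{13}-\delta_{23})/2$, define $g_2,g_3$ likewise, and put $g=\min_ig_i$. Suppose that $g\geq 0$ and $(2h+1)\sum_ig_i+g\leq1$. The solutions of \eqref{eq:lp} are
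\[
c_{\{i\}}=g_i+\tau,\qquad c_{\{i\}^c}=g_i-\tau,\qquad|\tau|\leq g.
\]
For finite-valued $f$, the optimal bound is therefore
\begin{multline*}
\sum_ig_i\big(f(v_{\{i\}})+f(v_{\{i\}^c})\big)\\
+g\,\Big|\sum_i\big(f(v_{\{i\}})-f(v_{\{i\}^c})\big)\Big| .
\end{multline*}
The last sum equals $1$ for $f_+$ and $-1$ for $f_-$. By Lemma~\ref{lem:stair} below, one triple is thus extremal for all $f$ if and only if $g=0$, that is, if and only if a triangle inequality is tight.

\subsection{Symmetric dissimilarities}
Let $f$ be invariant under permutations, as it is for mutual information with a uniform input. Then $f\geq0$. Summing the equalities in \eqref{eq:lp} gives $\sum_Sc_S|S|(k-|S|)\leq k(k-1)\delta$ on $\cA_k(\delta,M)$. Hence, if $(1+h)k\delta\leq1$,
\[
\max_{\bP\in\cA_k(\delta,M)}D_f(\bP)=\delta\max_{1\leq j<k}\frac{k(k-1)}{j(k-j)}f(v_{[j]}),
\]
with equality for $c_S=\delta/\binom{k-2}{j-1}$ on the sets of an optimal size $j$. This size is $1$ for $f_+$ and $k-1$ for $f_-$.

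\subsection{The capacity exponent}
Put $\theta=(M-1)/(M'-1)$. Every feasible $b$ in \eqref{eq:E} has $b_1-b_0\geq\theta$, and $b=(0,\theta)$ is feasible. Pinsker's inequality and comparison with an erasure channel give
\[
\theta^2/2\leq E(M,M')\leq\theta\log2 .
\]
If $M'=M$, only $(0,1)$ is feasible and $E=\log2$, in agreement with Theorem~\ref{thm:same}.

\section{Proofs}\label{sec:proofs}

Admissible functions are subadditive. In particular, if $y_1,\dots,y_n\in[0,\infty)^k$ sum to a multiple of $\one$, then
\begin{equation}\label{eq:balanced}
\sum_lf(y_l)\geq0 .
\end{equation}
We describe a tuple on a finite alphabet by giving the vector $(P_1(z),\dots,P_k(z))$ of each letter $z$.

Let $c\geq0$ satisfy $\sum_{S\in\cS}c_Sv_S=\sigma\one$ with $\sigma\leq1$. The \emph{staircase} $\bP^c$ has a letter with vector $c_Sv_S$ for each $S\in\cS$, and one more letter with vector $(1-\sigma)\one$. Its likelihood ratios are at most $M$, and
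\begin{equation}\label{eq:stair}
D_f(\bP^c)=\sum_Sc_Sf(v_S),\quad \tv{P^c_i}{P^c_j}=\!\!\sum_{S\ni i,\,S\not\ni j}\!\!c_S .
\end{equation}

\begin{lemma}\label{lem:stair}
If $P_i\leq MP_j$ for all $i,j$, there is a staircase $\bP^c$ with the same pairwise distances as $\bP$ such that $D_f(\bP)\leq D_f(\bP^c)$ for every admissible $f$. If these distances are at most $\delta$, then $c_S\leq\delta$ for all $S$, and $\sum_Sc_S\leq k\delta$.
\end{lemma}

\begin{proof}
Let $p=(p_1,\dots,p_k)$ and $\gamma_S=(\min_{i\in S}p_i-\max_{j\notin S}p_j)_+$. Decomposing $p$ into level sets gives
\[
p=p_{\min}\one+\sum_S\gamma_S\one_S,\qquad(p_i-p_j)_+=\sum_{S\ni i,\,S\not\ni j}\gamma_S,
\]
and $\sum_S\gamma_S=p_{\max}-p_{\min}$. Thus $p=\gamma_*\one+\sum_S\gamma_Sv_S$, where $\gamma_*=p_{\min}-h(p_{\max}-p_{\min})\geq0$ almost everywhere. It follows that $f(p)\leq\sum_S\gamma_Sf(v_S)$. Integrate, and set $c_S=\int\gamma_S\,d\mu$.

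Finally, every $S\in\cS$ has an element $i$ whose cyclic successor lies outside $S$. So $c_S$ occurs in one of the $k$ distances between cyclically consecutive indices, which proves both bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
Lemma~\ref{lem:stair} gives the upper bound. Conversely, if $c$ solves \eqref{eq:lp}, then coordinates $i$ and $j$ of $\sum_Sc_Sv_S$ differ by $\delta_{ij}-\delta_{ji}=0$. So $\bP^c$ is defined, and \eqref{eq:stair} applies.
\end{proof}

By Lemma~\ref{lem:stair}, universality need only be checked against staircases. In lower bounds we may also assume that $\bU$ is a staircase for the parameter $M'$. We denote its weights by $u_T$ and its largest pairwise distance by $\delta'$.

\begin{proof}[Proof of Theorem~\ref{thm:same}]
For $S\in\cS$ and $1<M_1<M$, consider the admissible function
\begin{equation}\label{eq:test}
f_S(x)=\big(\av x_S-M_1\av x_{S^c}\big)_+ .
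\end{equation}
Since $v_S+v_{S^c}=\frac{M+1}{M-1}\one$, the staircase with $c_S=c_{S^c}=\delta$ and all other weights zero belongs to $\cA_k(\delta,M)$. Every universal $\bU$ therefore satisfies
\begin{equation}\label{eq:testbound}
D_{f_S}(\bU)\geq\delta f_S(v_S)=\delta h(M-M_1)>0 .
\end{equation}
For $T\ne S$ we have $\av{v_T}_S<M\av{v_T}_{S^c}$. If $M_1$ is close enough to $M$, then $f_S(v_T)=0$ for all $T\neq S$, and \eqref{eq:testbound} becomes $u_S\geq\delta$.

There are $2^{k-2}$ sets that contain $i$ but not $j$, so $\delta'\geq2^{k-2}\delta$. Moreover,
\[
\one\geq\sum_Su_Sv_S\geq\delta\sum_Sv_S=\delta(2^{k-1}-1)\frac{M+1}{M-1}\one,
\]
so the stated condition on $\delta$ is necessary.

If that condition holds, take $u_S=\delta$ for all $S$. For $\bP^c\in\cA_k(\delta,M)$, the vectors $(\delta-c_S)v_S$ are nonnegative and sum to a multiple of $\one$. Then \eqref{eq:balanced} gives \eqref{eq:linear}.
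\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Put $h'=1/(M'-1)$ and $v'_T=h'\one+\one_T$ for all $T\subseteq[k]$. Let $I(a,b)$ be the mutual information of the channel $b$ when the input is $1$ with probability $a$. We use the standard estimate
\begin{equation}\label{eq:types}
\frac{e^{nH(l/n)}}{n+1}\leq\binom nl\leq e^{nH(l/n)},
\end{equation}
where $H$ is the binary entropy.

\emph{Lower bound.} By compactness we can choose $1<M_1<M$ with $E_1:=E(M_1,M')>E-\varepsilon$. Let $K_1$ be the feasible set in the definition of $E_1$. The function $I$ is continuous, concave in $a$ and convex in $b$. By the minimax theorem, some $a$ satisfies $I(a,b)\geq E_1$ for all $b\in K_1$. Since $E_1>0$, we have $0<a<1$.

Let $S$ be a uniformly random set of size $n=\lfloor ak\rfloor$, and let $f_S$ be as in \eqref{eq:test}. Fix $T\in\cS$. Then $f_S(v'_T)\leq1+h'$, and $f_S(v'_T)=0$ unless
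\[
b=\left(\frac{|T\setminus S|}{k-n},\frac{|T\cap S|}{n}\right)\in K_1 .
\]
There are at most $k+1$ possible values of $b$. By \eqref{eq:types}, each has probability
\[
\binom{|T|}{nb_1}\binom{k-|T|}{n-nb_1}\Big/\binom kn\leq(k+1)e^{-kI(n/k,\,b)} .
\]
Uniform continuity of $I$ gives $\E f_S(v'_T)\leq e^{-k(E_1-o(1))}$, uniformly in $T$. Average \eqref{eq:testbound} over $S$ and use $\sum_Tu_T\leq k\delta'$ to obtain
\[
\delta h(M-M_1)\leq k\delta' e^{-k(E_1-o(1))}.
\]
This proves the lower bound.

\emph{Upper bound.} The construction follows the idea of the reverse Shannon theorem \cite{Bennett2002}. Let $b$ attain \eqref{eq:E}. The constraint holds with equality, because $C$ is convex and vanishes on the diagonal. With $d=b_1-b_0>0$, equality means that $h'+b_0=dh$.

For $S\in\cS$, let $\pi_S$ be the law of the following random set $T$. Round $b_1|S|$ and $b_0|S^c|$ randomly to adjacent integers, preserving their means. Choose uniform subsets of $S$ and of $S^c$ with these sizes, and let $T$ be their union. Then
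\begin{equation}\label{eq:mean}
\sum_T\pi_S(T)v'_T=(h'+b_0)\one+d\one_S=d\,v_S .
\end{equation}
If $\pi_S(T)>0$, the joint type of $(\one_S,\one_T)$ is within $O(1/k)$ of the input--output law of $b$ with input probability $|S|/k$. Its mutual information is thus at most $E+o(1)$, uniformly in $S$ and $T$. By \eqref{eq:types},
\[
\pi_S(T)\leq\binom{|S|}{|T\cap S|}^{-1}\binom{k-|S|}{|T\setminus S|}^{-1}\leq\Gamma_k\binom k{|T|}^{-1},
\]
where $\Gamma_k=e^{k(E+o(1))}$ does not depend on $S$ or $T$.

Put $u_T=k\delta\,\Gamma_k\,d^{-1}\binom k{|T|}^{-1}$ for all $T\subseteq[k]$. Then $\sum_Tu_T=\delta e^{k(E+o(1))}$, and $\sum_Tu_Tv'_T$ is a multiple of $\one$ by symmetry. For large $k$ and $\delta\leq e^{-k(E+\varepsilon)}$, that multiple is at most $1$. The vectors $u_Tv'_T$, together with one constant vector, then define a tuple $\bU\in\cA_k(e^{k(E+\varepsilon)}\delta,M')$.

Given $\bP^c\in\cA_k(\delta,M)$, put $y_T=d^{-1}\sum_Sc_S\pi_S(T)$. Since $\sum_Sc_S\leq k\delta$, we have $y_T\leq u_T$. By \eqref{eq:mean}, $\sum_Ty_Tv'_T=\sum_Sc_Sv_S$ is a multiple of $\one$. Subadditivity and \eqref{eq:balanced} now give
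\[
D_f(\bP^c)\leq\sum_Ty_Tf(v'_T)\leq\sum_Tu_Tf(v'_T)=D_f(\bU).\qedhere
\]
\end{proof}

For Theorem~\ref{thm:free}, we write $L=\log k$ and prove the lower and upper bounds separately.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:free}]
Here $M'=\infty$, so the letters of $\bU$ have vectors $u_S\one_S$ with $\emptyset\ne S\subseteq[k]$, the constant letter being $S=[k]$. Define a random set $R$ by
\[
\Pr(R=S^c)=u_S|S|/k,
\]
and let $Z=|R|/k$. By \eqref{eq:stair},
\begin{equation}\label{eq:EZ}
\E Z=\frac1{k^2}\sum_{i\neq j}\tv{U_i}{U_j}\leq\delta' .
\end{equation}

\emph{Part (ii).} Let $s=\lceil1/\delta\rceil+1$. If $s>k$, the bound $\delta'\geq1-s/k$ is trivial. Otherwise take any $T\subseteq[k]$ of size $s$. Let $P_i$ be uniform on $T\setminus\{i\}$ for each $i\in[k]$. All pairwise distances are at most $1/(s-1)\leq\delta$.

For $f(x)=\av x_T-\min_{i\in T}x_i$ we have
\[
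D_f(\bP)=1,\qquad D_f(\bU)=1-\sum_{S\supseteq T}u_S .
\]
So $u_S=0$ whenever $|S|\geq s$. By \eqref{eq:EZ}, $\delta'\geq1-s/k$, which tends to $1-1/t$.

\emph{A family of test tuples.} Given $j$, let $r=\lfloor k/j\rfloor$. Partition $[k]$ into blocks $B_1,\dots,B_r$ of size $j$ and a remainder $B_0$. For $0<\eta\leq1$, take letters with vectors
\begin{equation}\label{eq:blocks}
\frac\delta\eta\,(\one-\eta\one_{B_l}),\qquad l=0,\dots,r,
\end{equation}
and one constant letter. If $(r+1-\eta)\delta\leq\eta$, this defines a tuple $\bP\in\cA_k(\delta,1/(1-\eta))$. We will average over a uniformly random partition, independent of $R$.

\emph{Part (i).} Take $\eta=1$, which is allowed because $k\delta\leq1$ for large $k$. Let
\[
f(x)=\Big(\av x-\min_{1\leq l\leq r}\sum_{i\in B_l}x_i\Big)_+ .
\]
Then $f(\one_S)$ equals $|S|/k$ if $S$ misses one of $B_1,\dots,B_r$, and is zero otherwise. Hence $D_f(\bP)\geq r\delta(1-j/k)$, while $D_f(\bU)$ is the probability that $R$ contains one of these blocks.

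Given $R$, a random block lies in $R$ with probability at most $Z^j$. For each $z\in(0,1)$, universality and \eqref{eq:EZ} give
\begin{align*}
r\delta(1-j/k)&\leq\Pr(Z>z)+r\,\E[Z^j;Z\leq z]\\
&\leq\Pr(Z>z)+kz^{j-1}\delta' .
\end{align*}
Fix $\varepsilon>0$ and choose $j=1+\lceil(1+\varepsilon)L/\log(1/z)\rceil$, so that $kz^{j-1}\leq k^{-\varepsilon}$. Put $\lambda=k\delta/L$. Along any subsequence on which $\delta'/\lambda$ is bounded, we obtain
\[
\liminf\frac{\Pr(Z>z)}\lambda\geq\frac{\log(1/z)}{1+\varepsilon}.
\]
Integrate over $z\in(0,1)$. Fatou's lemma and \eqref{eq:EZ} give $\liminf\delta'/\lambda\geq1/(1+\varepsilon)$. Now let $\varepsilon\to0$.

\emph{Part (iii).} Take $\eta=1-1/M$ and $j=\lceil2L/\eta\rceil$. For large $k$ we have $j\leq k/4$, and \eqref{eq:blocks} defines a member of $\cA_k(\delta,M)$. Let
\[
f(x)=\Big((1-\eta/2)\av x-\min_{1\leq l\leq r}\av x_{B_l}\Big)_+ .
\]
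Since $f(\one-\eta\one_{B_l})\geq\eta/4$ for $l\geq1$, we have $D_f(\bP)\geq r\delta/4$.

Put $s=\lceil\eta j/2\rceil\geq L$. We have $f(\one_S)\leq|S|/k$, and $f(\one_S)=0$ unless $|B_l\setminus S|\geq s$ for some $l\geq1$. So $D_f(\bU)$ is at most the probability that $|B_l\cap R|\geq s$ for some $l\geq1$.

Let $z=\eta/(2e^2)$. Given $R$, that event has probability at most
\[
\min\Big\{1,\,r\binom jsZ^s\Big\}\leq\min\{1,\,ke^{-s}(Z/z)^s\}\leq Z/z .
\]
By \eqref{eq:EZ},
\[
\delta'\geq\frac{zr\delta}4=(1+o(1))\frac{\eta^2}{16e^2}\,\frac{k\delta}L .
\]
The claim follows since $16e^2<120$.
\end{proof}

For the upper bounds, let $\bP\in\cA_k(\delta,\infty)$ be a staircase. Label each letter by the set $H\subsetneq[k]$ of indices that it rules out, so that $P_i(H)=w_H1\{i\notin H\}$ for some weights $w_H\geq 0$. Summing the distances from a fixed index in the two possible directions gives
\[
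\sum_{H\not\ni i}w_H|H|\leq k\delta,\qquad\sum_{H\ni i}w_H(k-|H|)\leq k\delta .
\]
Consequently, for every $i$,
\begin{equation}\label{eq:loads}
\sum_HP_i(H)|H|\leq k\delta,\qquad\sum_{H\ni i,\ |H|\leq k/2}w_H\leq2\delta .
\end{equation}

The \emph{elimination channel} with parameter $\beta\in(0,1]$ maps $i$ to a random subset $R$ of $[k]\setminus\{i\}$ that contains each element independently with probability $\beta$. The output laws for $i$ and $l$ agree on sets containing neither index. Its pairwise distances are therefore equal to $\beta$. The next lemma is a second moment estimate of the kind familiar from subgraph counts.

\begin{lemma}\label{lem:second}
Let $\mathcal H$ be a family of sets of size at most $j\leq k/2$. Let $R$ be the output of the elimination channel on input $i$, and put
\[
N=\sum_{H\in\mathcal H}N_H,\qquad N_H=w_H\beta^{-|H|}1\{H\subseteq R\}.
\]
Then $\E N_H=P_i(H)$ and $\Var N\leq2k\delta^2\beta^{-j}$.
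\end{lemma}

\begin{proof}
The mean is immediate, and $N_H=0$ if $i\in H$. For $H,H'\not\ni i$, the covariance of $N_H$ and $N_{H'}$ is $w_Hw_{H'}(\beta^{-|H\cap H'|}-1)$. It vanishes for disjoint sets. By \eqref{eq:loads}, the members of $\mathcal H$ that meet $H$ have total weight at most $2\delta|H|$. Hence
\[
\Var N\leq2\delta\beta^{-j}\sum_HP_i(H)|H|\leq2k\delta^2\beta^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:free}]
In each case we define $\bU$ independently of $\bP$, and then give a Markov kernel that maps $U_i$ to $P_i$ for every $i$. All estimates are uniform in $\bP$ and $i$. Part (iii) follows from (i), since $\cA_k(\delta,M)\subseteq\cA_k(\delta,\infty)$.

\emph{Part (i).} Fix $0<\varepsilon<1/2$ and put
\[
t=k\delta,\qquad J=\lceil L^2\rceil,\qquad\rho=2t/L^2 .
\]
Under $U_i$, we observe a uniform variable $\xi\in[0,1]$ and one further item. If $\xi>1-\rho$, that item is $i$. Otherwise it is the output $R$ of the elimination channel with input $i$ and parameter
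\[
\beta(\xi)=k^{-(1-2\varepsilon)\xi/t}.
\]
The pairwise distances of $\bU$ are at most
\begin{equation}\label{eq:cost}
\rho+\int_0^\infty\beta(\xi)\,d\xi=\frac tL\left(\frac2L+\frac1{1-2\varepsilon}\right).
\end{equation}

Let $C_j=\sum_{|H|=j}w_H$ for $1\leq j\leq J$. Separating the sets that contain a fixed index from those that do not, \eqref{eq:loads} gives $\sum_jjC_j\leq t(1+2J/k)$. Lay out consecutive intervals $I_J,I_{J-1},\dots,I_1$ of lengths $C_J,\dots,C_1$, starting at $0$. Then
\[
\xi\leq t(1+2J/k)/j\quad\text{for }\xi\in I_j .
\]
Because $\limsup t<1$, all the intervals lie in $[0,1-\rho]$ for large $k$. Also, for large $k$, $\beta(\xi)^{-j}\leq k^{1-\varepsilon}$ on $I_j$.

The kernel is defined in three steps. First, suppose that $\xi\in I_j$ with $C_j>0$. Form the variables of Lemma~\ref{lem:second} for the sets of size $j$, and output each such $H$ with probability $N_H/\max\{N,C_j\}$. Let $W_i(H)$ be the overall probability under $U_i$ that this step outputs $H$. Since $I_j$ has length $C_j$ and $\E N_H=P_i(H)$, we have $W_i(H)\leq P_i(H)$.

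Given $\xi\in I_j$, we have $\E N=P_i(|H|=j)\leq C_j$. Hence
\[
\E\min\{N,C_j\}\geq\E N-\sqrt{\Var N}\geq\E N-\sqrt2\,tk^{-\varepsilon/2}.
\]
Divide by $C_j$ and integrate over $I_j$ to get
\[
\sum_{|H|=j}\big(P_i(H)-W_i(H)\big)\leq\sqrt2\,tk^{-\varepsilon/2}.
\]
Sets of size greater than $J$ have $W_i(H)=0$, and by \eqref{eq:loads} their total $P_i$-probability is at most $t/L^2$. For large $k$, therefore,
\[
\sum_{H\neq\emptyset}\big(P_i(H)-W_i(H)\big)\leq\sqrt2\,Jtk^{-\varepsilon/2}+\frac t{L^2}\leq\rho .
\]

Second, if $\xi>1-\rho$, the index $i$ is known. Output each nonempty $H$ with probability $(P_i(H)-W_i(H))/\rho$. Third, output $\emptyset$ in all remaining cases.

The resulting law agrees with $P_i$ on every nonempty $H$, so it equals $P_i$. Thus $\bU$ is universal. Let $k\to\infty$ and then $\varepsilon\to0$ in \eqref{eq:cost}.

\emph{Part (ii).} A tuple that always reveals $i$ is universal, which settles $t=\infty$. Let $t<\infty$. Fix $\rho\in(0,1)$ and $\beta\in(1-1/t,1)$, and choose $\gamma>0$ with $(1-\beta)t<1-\gamma$.

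Under $V_i$, draw $R$ from the elimination channel with parameter $\beta$. Report $R$ if $|R^c|\delta\leq1-\gamma$, and report $i$ otherwise. By the law of large numbers, the latter has probability $o(1)$. Let $U_i$ reveal $i$ with probability $\rho$, and otherwise report a sample from $V_i$, announcing which case occurred. The pairwise distances of $\bU$ are at most $\rho+\beta+o(1)$.

Let $J=\lfloor L/(2\log(1/\beta))\rfloor$, and apply Lemma~\ref{lem:second} to all sets of size at most $J$, including $\emptyset$. By \eqref{eq:loads},
\[
\E N\geq1-\frac{k\delta}J=1-o(1),\quad\Var N\leq2k^{3/2}\delta^2=o(1).
\]
So $\E(1-N)_+=o(1)$.

Process a sample from $V_i$ as follows. If it reports $i$, draw from $P_i$. If it reports $R$, output $H$ with probability $N_H/\max\{N,1\}$. With the remaining probability $(1-N)_+$, draw from the normalization of the measure $\min_{l\notin R}P_l$. This measure has mass at least $1-|R^c|\delta\geq\gamma$. Since $i\notin R$, its normalization is at most $P_i/\gamma$.

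The law $W_i$ of the output therefore satisfies
\[
W_i\leq\Big(o(1)+1+\frac{\E(1-N)_+}\gamma\Big)P_i=(1+o(1))P_i .
\]
For large $k$, it follows that $(P_i-(1-\rho)W_i)/\rho$ is a probability measure. Draw from it in the case, of probability $\rho$, where $U_i$ reveals $i$ directly. The overall output has law $P_i$, so $\bU$ is universal. Let $k\to\infty$, then $\rho\to0$ and $\beta\to1-1/t$.
\end{proof}

\end{document}
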